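# Optimal Rates and Sample-Size Bounds for Signed Matrix Integer-Valued Autoregressive Models with Large Counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Z-MINAR(1) model of Cui and Hu describes an $m\times n$ matrix series on $\mathbb Z$ through signed thinning with coefficient $B\otimes A$ and extended Poisson innovations. Its projection estimator needs $T\ge mn+2$ observations and converges at the rate $T^{-1/2}$. This paper shows how far both features can be improved when the innovation intensities are of a common order $\lambda\to\infty$. We consider stationary series with fixed $m,n\ge2$, thinning probabilities in $(0,1)$, and innovations that take both signs. For fixed $T\ge m/n+n/m+6$ and almost every parameter value, the coefficient can be estimated with error $O_P(\lambda^{-1/2})$, although the innovation signs are unobserved and the $mn$ intensities are unknown. In this sense, eight observations suffice for square matrices of any size. For $T<m/n+n/m+1-1/(mn)$, every estimator is inconsistent at almost every parameter value. When $T\to\infty$ as well, the projection estimator has error of exact order $T^{-1/2}$, whereas a cubic estimating equation attains $(\lambda T)^{-1/2}$. No estimator is faster on a set of positive measure. The random signs are essential: in the non-negative Poisson model, no fixed $T$ permits consistency on a set of positive measure.

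**Keywords:** Signed thinning; Extended Poisson distribution; Matrix autoregression; Lower bounds; Generic identifiability

## 1 Introduction

Autoregressive models for counts are usually built from the binomial thinning of Steutel and van Harn (1979), as in the INAR(1) process of Al-Osh and Alzaid (1987). Signed thinning (Kim and Park, 2008) and extended Poisson innovations (Kachour et al., 2023) carry the construction to all of $\mathbb Z$. Cui and Hu (2026) combined these two devices with a Kronecker coefficient $B\otimes A$ to obtain the Z-MINAR(1) model. They estimate an unrestricted coefficient by conditional least squares, project it onto the Kronecker products, and establish $\sqrt T$-asymptotic normality of the resulting estimator, called PROJ.

For real-valued matrix autoregressions, Chen et al. (2021) studied projection, iterated least squares and Gaussian likelihood estimators, all with the rate $T^{-1/2}$. Recently, Xu et al. (2026) obtained high-dimensional error bounds for regularized estimators under Gaussian noise. These methods use only first and second moments. An extended Poisson variable, however, is a random sign times a Poisson count. At intensity $\lambda$ its standard deviation is of order $\lambda$, yet it typically lies within $O(\sqrt\lambda)$ of one of the points $\pm\lambda$. Least squares treats all of this variation as noise.

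The value of discrete innovations is known in blind deconvolution. Sato (1975) and Godard (1980) introduced criteria for inputs of constant modulus, and the two estimators proposed below adapt them. The closest statistical results are those of Gamboa and Gassiat (1996), who showed that a noiseless scalar autoregression with finitely supported input is almost surely recovered after finitely many observations, and of Gassiat and Gautherat (1999), who obtained long-series limit theorems with observation noise. The quantity $m/n+n/m$ is familiar from Kronecker covariance estimation, where it governs existence and uniqueness of the maximum likelihood estimator (Drton et al., 2021; Derksen and Makam, 2021).

Those thresholds concern independent matrices in general position, and they do not apply here. Given the parameters, a noiseless trajectory is determined by one initial matrix and finitely many signs. The signs are hidden, every cell has its own unknown amplitude, and every sign pattern occurs with positive probability, including the constant ones.

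This paper studies the stationary Z-MINAR(1) model with fixed $m,n\ge 2$, thinning probabilities in $(0,1)$, innovations of both signs, and intensities of order $\lambda\to\infty$. There are two main conclusions.

1. The number of observations needed for consistency at almost every parameter value is $m/n+n/m$ up to an absolute additive constant (Theorems 4.2 and 4.3). PROJ is not defined until $T=mn+2$.
2. The optimal rate is $(\lambda T)^{-1/2}$. As $\lambda,T\to\infty$, PROJ misses it by the factor $\sqrt\lambda$ (Theorems 4.1 and 4.4).

The main step is an identification result for a single trajectory that holds for all sign patterns (Proposition 2.3). Its proof borrows two general ideas. One is the comparison of tangent spaces used for secant varieties (Chiantini and Ciliberto, 2002). The other is degeneration over Puiseux series, as in tropical geometry (Maclagan and Sturmfels, 2015).

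Section 2 presents the model and its probabilistic and algebraic properties. Section 3 defines the estimators, Section 4 states the lower and upper bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Z-MINAR(1) model with large counts

### 2.1 Definitions

Let $m,n\ge2$, and put
$$d=mn,\qquad q=m^2+n^2-1 .$$
The vectorizations of the $m\times n$ matrices $X_t,L,S_t,\Xi_t$ are written $x_t,\ell,s_t,\xi_t$. The symbol $\odot$ is the entrywise product, $|\cdot|$ acts entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *sign matrix* has entries $\pm1$.

**Definition 2.1.** The parameter space $\Theta$ consists of the triples $\theta=(A,B,L)$ of $m\times m$, $n\times n$ and $m\times n$ matrices with positive entries such that $\|A\|=1$ and $\Phi=(\phi_{ij})=B\otimes A$ has spectral radius and all entries less than one.

The set $\Theta$ is an analytic manifold of dimension $q+d$. It carries the measure $d\theta$ given by surface measure in $A$ and Lebesgue measure in $(B,L)$.

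### 2.2 Model

The extended Poisson law E-Po$(p,\nu)$ is the law of $sZ$, where $Z$ is Poisson with mean $\nu$ and $s$ is an independent sign with $P(s=1)=p$. The model of Cui and Hu (2026), with intensity matrix $\lambda L$, can therefore be written as follows.

**Definition 2.2.** Let $\theta\in\Theta$, $\lambda\ge1$ and $p\in[0,1]^d$. The Z-MINAR(1) recursion is
$$
x_{t,i}=\sum_{j=1}^d\operatorname{sign}(x_{t-1,j})\sum_{k=1}^{|x_{t-1,j}|}\omega_{t,i,j,k}+s_{t,i}Z_{t,i},\qquad 1\le i\le d,\quad t\in\mathbb Z. \tag{2.1}
$$
Here $\omega_{t,i,j,k}$ is Bernoulli with mean $\phi_{ij}$, $Z_{t,i}$ is Poisson with mean $\nu_i=\lambda\ell_i$, and $s_{t,i}$ is a sign with $P(s_{t,i}=1)=p_i$. All these variables are independent, and those up to time $t$ generate $\mathcal F_t$.

### 2.3 Probabilistic Properties

Define the *skeleton* $\xi_t$ and the remainder $\varepsilon_t$ by
$$
\xi_t=\sum_{k\ge0}\Phi^k(\ell\odot s_{t-k}),\qquad \varepsilon_t=x_t-\Phi x_{t-1}-\lambda\,\ell\odot s_t .
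$$
The skeleton is bounded, stationary and ergodic, and it does not depend on $\lambda$. In matrix form it satisfies
$$
\Xi_t=A\,\Xi_{t-1}B^\top+L\odot S_t. \tag{2.2}
$$

**Proposition 2.1.** *Equation (2.1) has a unique adapted, integrable, stationary solution. It satisfies $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and, for every integer $k\ge1$,*
$$
\|x_t\|_{L^k}\le C_k\lambda,\qquad \|\varepsilon_t\|_{L^k}+\|x_t-\lambda\xi_t\|_{L^k}\le C_k\sqrt\lambda. \tag{2.3}
$$
*If $s$ denotes the whole sign sequence, then for every $a\in\mathbb Z^{dT}$,*
$$
P\big((x_1,\dots,x_T)=a\mid s\big)\le (C/\lambda)^{dT/2}. \tag{2.4}
$$
*The constants are uniform in $\lambda\ge1$, in $p$, and in $\theta$ over compact subsets of $\Theta$.*

The law of the skeleton may be singular. The next property takes the place of a density.

**Proposition 2.2.** *If $\Phi$ is invertible and $p\in(0,1)^d$, then $P(f(\xi_1)=0)=0$ for every nonzero polynomial $f$.*

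### 2.4 Parameter Identifiability

A short stretch of a generic skeleton determines the coefficient. Part (a) below is a strengthened infinitesimal version of this statement, and part (b) is the global version.

**Proposition 2.3.** *Let $N\ge m/n+n/m+5$. Suppose that the entries of the real matrices $A,B,L,\Xi_0$ are algebraically independent over $\mathbb Q$, with no normalization of $A$. Let $S_1,\dots,S_N$ be arbitrary sign matrices, and define $\Xi_1,\dots,\Xi_N$ by (2.2).*

*(a) If complex matrices $\dot A,\dot B,\dot L,G$ and a number $z\in\mathbb C\setminus\{-1,1\}$ satisfy*
$$
\dot A\,\Xi_{t-1}B^\top+A\,\Xi_{t-1}\dot B^\top+\dot L\odot S_t=z^{t-1}G,\qquad 1\le t\le N, \tag{2.5}
$$
*then $\dot B\otimes A+B\otimes\dot A=0$ and $\dot L=G=0$.*

*(b) If real matrices $A',B',L'$ and sign matrices $S_t'$ satisfy $\Xi_t=A'\Xi_{t-1}B'^\top+L'\odot S'_t$ for $1\le t\le N$, then $B'\otimes A'=B\otimes A$.*

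**Remark 1.** Part (b) needs some genericity, however large $N$ is. Let $A$ and $B$ be positive combinations of the identity and the all-ones matrix, with $\Phi$ of spectral radius less than one. Then $\Phi$ is symmetric with at most four distinct eigenvalues. If $S_1=\dots=S_N$, the matrices $\Xi_t$ span a space of dimension at most five. For $m>5n$ there is then a vector $a\ne0$ with $a^\top\Xi_t=0$ for all $t$, and $A+ha^\top$ fits the trajectory for every vector $h$.

## 3 Parameter Estimation

The data are $X_1,\dots,X_T$. None of the estimators below uses $\lambda$, $L$ or $p$.

Let $\mathcal K$ be the closed set of all real Kronecker products $B'\otimes A'$. Away from zero it is a smooth manifold of dimension $q$, with tangent space
$$\mathcal T=\{\dot B\otimes A+B\otimes\dot A\}$$
at $\Phi$. The normalized factors are locally smooth functions of $\Phi$ and conversely, so it is enough to discuss estimation of $\Phi$.

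### 3.1 Projection Estimation

Let $\hat\Phi_{LS}$ be the slope in the least squares regression of $x_t$ on $(x_{t-1},1)$. Cui and Hu (2026) take the nearest point of $\mathcal K$ to $\hat\Phi_{LS}$ and set the negative entries of its two factors to zero. We fix the common sign of the factors by requiring the entries of the $m\times m$ factor to have a non-negative sum. The resulting product is denoted by $\hat\Phi_{PROJ}$.

The Gram matrix of the regression has order $mn+1$ and rank at most $T-1$. The estimator is therefore undefined for $T\le mn+1$.

### 3.2 Folded Least Squares Estimation

For short series we fit the absolute values of the residuals. Put
$$
Q(x;\Phi',\nu')=\Big(\sum_{t=2}^T\big\|\,|x_t-\Phi'x_{t-1}|-\nu'\,\big\|^2\Big)^{1/2}.
$$
The estimator $(\hat\Phi_{FLS},\hat\nu_{FLS})$ is any minimizer of $Q$ over $\nu'\in[0,\infty)^d$ and over the matrices $\Phi'\in\mathcal K$ with entries in $[0,1]$. A minimizer exists because $\Phi'$ ranges over a compact set and $Q$ is coercive in $\nu'$.

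### 3.3 Cubic Estimating Equations

For long series we use equations that are exactly unbiased at every $\lambda$. Fix $i\le d$. For $(\varphi,\nu)\in\mathbb R^d\times\mathbb R$, let
$$
R_t=x_{t,i}-\varphi^\top x_{t-1},\qquad V_t=\sum_j\varphi_j(1-\varphi_j)|x_{t-1,j}|,\qquad W_t=\sum_j\varphi_j(1-\varphi_j)(1-2\varphi_j)x_{t-1,j},
$$
$$
g_t=R_t^2-\nu^2-\nu-V_t,\qquad h_t=R_t^3-(\nu^2+3\nu+1+3V_t)R_t-W_t .
$$
The estimating equations are
$$
\sum_{t=2}^Th_t\,x_{t-1}=0,\qquad\sum_{t=2}^Tg_t=0. \tag{3.1}
$$

As a pilot, let $\hat\varphi^\top$ be row $i$ of $\hat\Phi_{LS}$, and let $\hat\nu$ be the root mean square of $x_{t,i}-\hat\varphi^\top x_{t-1}$. Choose a real solution of (3.1) that minimizes $\|\varphi-\hat\varphi\|^2+(\nu/\hat\nu-1)^2$, and keep the pilot if this is not possible. Assemble the $d$ rows into a matrix $\tilde\Phi$. The estimator $\hat\Phi_{CUB}$ is a nearest point of $\mathcal K$ to $\tilde\Phi$.

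## 4 Theory

### 4.1 Regularity Conditions

**Assumption 4.1 (Parameter Space and Stationarity).** The dimensions $m,n\ge2$ and the vector $p\in[0,1]^d$ are fixed. The data are consecutive observations of the stationary solution of (2.1), with $\theta\in\Theta$ and $\lambda\ge1$.

**Assumption 4.2 (Both Signs).** For every $i$, $0<p_i<1$.

### 4.2 Lower Bounds

For a compact set $\Theta_0\subset\Theta$, define
$$
\mathcal S_{\lambda,T}(\delta)=\sup_{\hat\Phi}\int_{\Theta_0}P_\theta\big(\|\hat\Phi-\Phi\|\le\delta\big)\,d\theta .
$$
The supremum is over all functions of $X_1,\dots,X_T$, which may also depend on $\lambda$, $p$, $\Theta_0$ and $\delta$.

**Theorem 4.1 (Lower Bound on the Rate).** *Under Assumption 4.1, for every compact $\Theta_0\subset\Theta$,*
$$
\lim_{\epsilon\downarrow0}\ \sup_{\lambda\ge1,\ T\ge1}\ \mathcal S_{\lambda,T}\big(\epsilon/\sqrt{\lambda T}\big)=0 .
$$
*In particular, along any sequence of pairs $(\lambda,T)$, an estimator can have error $o_P((\lambda T)^{-1/2})$ only on a null subset of $\Theta$.*

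**Theorem 4.2 (Lower Bound on the Sample Size).** *Let Assumption 4.1 hold and fix $T$. Suppose that either*

*(i) $T<\dfrac mn+\dfrac nm+1-\dfrac1{mn}$, or*

*(ii) $p\in\{0,1\}^d$.*

*Then, for every compact $\Theta_0\subset\Theta$,*
$$\lim_{\delta\downarrow0}\ \sup_{\lambda\ge1}\ \mathcal S_{\lambda,T}(\delta)=0 .$$
*In particular, as $\lambda\to\infty$, an estimator of $\Phi$ can be consistent only on a null subset of $\Theta$.*

Case (ii) includes the non-negative matrix INAR model with Poisson innovations, in which every $p_i=1$.

### 4.3 Asymptotic Properties of the Estimators

**Theorem 4.3 (Short Series).** *Let Assumptions 4.1 and 4.2 hold, and fix*
$$T\ge\frac mn+\frac nm+6 .$$
*For almost every $\theta\in\Theta$, as $\lambda\to\infty$,*
$$
\|\hat\Phi_{FLS}-\Phi\|+\|\hat\nu_{FLS}/\lambda-\ell\|=O_P(\lambda^{-1/2}).
$$

For the next result, let
$$\Sigma=\operatorname{diag}\big(4p_i(1-p_i)\ell_i^2\big),\qquad \Gamma=\operatorname{Cov}(\xi_t)=\sum_{k\ge0}\Phi^k\Sigma(\Phi^\top)^k,$$
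and let $\Pi$ be the orthogonal projection onto $\operatorname{vec}(\mathcal T)$.

**Theorem 4.4 (Long Series).** *Let Assumptions 4.1 and 4.2 hold, and fix any $\theta\in\Theta$. If $\lambda\to\infty$ and $T\to\infty$, at any relative speed, then*

*(i) $\sqrt T\operatorname{vec}(\hat\Phi_{PROJ}-\Phi)\xrightarrow{d}\mathcal N\big(0,\ \Pi(\Gamma^{-1}\otimes\Sigma)\Pi\big)$, and the limiting covariance has rank $q$;*

*(ii) $\|\hat\Phi_{CUB}-\Phi\|=O_P\big((\lambda T)^{-1/2}\big)$.*

**Remark 2.** By Theorem 4.1, the rates in Theorems 4.3 and 4.4(ii) cannot be improved on any set of positive measure. Theorems 4.2 and 4.3 leave at most six values of $T$ undecided, whatever the dimensions. The table evaluates the bounds for the dimensions simulated by Cui and Hu (2026) and for square matrices. Consistency refers to $\lambda\to\infty$ and almost every $\theta$.

| $(m,n)$ | Every estimator inconsistent | FLS consistent | PROJ defined only if |
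|---|---|---|---|
| $(3,2)$ | $T\le2$ | $T\ge9$ | $T\ge8$ |
| $(6,4)$ | $T\le3$ | $T\ge9$ | $T\ge26$ |
| $(12,8)$ | $T\le3$ | $T\ge9$ | $T\ge98$ |
| $(n,n)$ | $T\le2$ | $T\ge8$ | $T\ge n^2+2$ |

## 5 Conclusion

In a stationary Z-MINAR(1) model whose innovations take both signs, large counts can substitute for a long series. The optimal error depends on the product $\lambda T$, and for almost every parameter the series need only have length $m/n+n/m+O(1)$. The projection estimator obtains neither benefit.

The exact additive constant in the sample size is not determined here. The folded criterion is nonconvex, and we do not claim an efficient algorithm for its global minimum. The constants in the error bounds depend on $m$, $n$, $p$ and $\theta$, so the theorems do not say how large $\lambda$ must be in a given application.

## Appendix: Proofs

Throughout, $C$ is a constant that does not depend on $\lambda$ and may change between occurrences.

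### A.1 Proof of Proposition 2.1

Write (2.1) as $x_t=F_t(x_{t-1})$, with i.i.d. random maps $F_t$. The function $u\mapsto\operatorname{sign}(u)\sum_{k\le|u|}\omega_{t,i,j,k}$ is nondecreasing on $\mathbb Z$ and has mean $\phi_{ij}u$. Hence
$$\mathbb E|F_t(x)-F_t(y)|\le\Phi|x-y|$$
entrywise. Since $\sum_k\|\Phi^k\|<\infty$, the iterates $F_t\circ\dots\circ F_{t-k}(0)$ converge in $L^1$ and almost surely to an adapted stationary solution. The same inequality gives uniqueness.

Given $\mathcal F_{t-1}$ and $s_t$, each coordinate of $\varepsilon_t$ is a signed sum of $d$ centered binomial variables and one centered Poisson variable. It has mean zero, and
$$
\mathbb E\big(\|\varepsilon_t\|^{2k}\mid\mathcal F_{t-1}\big)\le C(\lambda+\|x_{t-1}\|)^k. \tag{A.1}
$$
For the chain started at zero, let $u<\infty$ be the largest value of $\|x_t\|_{L^{2k}}$ over a finite horizon. Iterating $x_t=\Phi x_{t-1}+\lambda\ell\odot s_t+\varepsilon_t$ gives $u\le C\lambda+C(\lambda+u)^{1/2}$. Thus $u\le C\lambda$, independently of the horizon.

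Fatou's lemma transfers this bound to the stationary solution. The rest of (2.3) follows from (A.1) and the identity $x_t-\lambda\xi_t=\sum_{k\ge0}\Phi^k\varepsilon_{t-k}$. The constants are locally uniform in $\theta$ because $\sum_k\|\Phi^k\|$ is locally bounded.

Finally, condition on $s$, on $\mathcal F_{t-1}$ and on the Bernoulli variables of time $t$. The coordinates of $x_t$ are then independent Poisson variables up to shifts and reflections, and their atoms are at most $C\lambda^{-1/2}$. Multiplying over $i$ and $t$ gives (2.4). ∎

### A.2 Proof of Proposition 2.2

We use the maximal-mass argument of Furstenberg (1963). Regard the law $\mu$ of $\xi_1$ as a measure on $\mathbb C^d$, and suppose that a proper algebraic subset has positive mass. Let $k<d$ be the least dimension of an irreducible variety of positive mass. Distinct irreducible varieties of dimension $k$ meet in a $\mu$-null set. The largest mass among them is therefore attained, by a finite nonempty family $\mathcal M$.

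For $\sigma\in\{-1,1\}^d$, put $f_\sigma(x)=\Phi x+\ell\odot\sigma$. Stationarity gives
$$\mu(V)=\sum_\sigma P(s_1=\sigma)\,\mu(f_\sigma^{-1}V),$$
and all the weights are positive. Hence every $f_\sigma^{-1}$ maps $\mathcal M$ into itself, and so permutes it.

The maps $f_\sigma\circ f_{\sigma'}^{-1}$ include the translation by $2\ell_i$ along the $i$th axis, for each $i$. A power of each such translation fixes a given $V\in\mathcal M$. Thus $V$ contains a translate of a product of $d$ infinite arithmetic progressions. No nonzero polynomial vanishes on such a set, which contradicts $k<d$. ∎

### A.3 Proof of Proposition 2.3(a)

In this subsection $(i,j)$ denotes a cell of an $m\times n$ matrix. We use the main theorem of elimination theory in the following form (Hartshorne, 1977, Theorem II.4.9).

> Consider finitely many polynomials over $\mathbb Q$ in some parameters and two groups of unknowns, homogeneous in each group. There are polynomials over $\mathbb Q$ in the parameters alone whose common zeros, over any algebraically closed field of characteristic zero, are exactly the parameter values admitting a solution with both groups nonzero.

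**Step 1: reduction to a homogeneous system.** Put $Y_t=A\Xi_{t-1}B^\top$, $H=\dot AA^{-1}$ and $K=(\dot BB^{-1})^\top$. Define
$$f_{ij}(t)=(HY_t+Y_tK)_{ij},\qquad \sigma_{ij}(t)=(S_t)_{ij}.$$
Then (2.5) reads
$$
f_{ij}(t)+\dot L_{ij}\,\sigma_{ij}(t)=z^{t-1}G_{ij},\qquad 1\le t\le N. \tag{A.2}
$$
Replacing $(\dot A,\dot B)$ by $(\dot A+cA,\dot B-cB)$ changes neither the hypothesis nor the conclusion. We may therefore assume $K_{11}=0$.

It suffices to prove $H=0$ and $K=0$. Indeed, (A.2) at $t=1,2$ then gives $G_{ij}^2=\dot L_{ij}^2=z^2G_{ij}^2$, so $G=\dot L=0$.

For $(\alpha,\beta)\ne(0,0)$, define the filter
$$(\mathsf Df)(t)=\alpha f(t+1)-\beta f(t),\qquad 1\le t\le N-1 .$$
Call a sign sequence $\sigma$ *periodic* if $\sigma(t+2)=\sigma(t)$ for $1\le t\le N-2$, that is, if it is constant or alternating. For periodic $\sigma$, let $\sigma^*$ be its restriction to $\{1,\dots,N-1\}$. Otherwise let $\sigma^*=\mathsf D\sigma$.

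In both cases $\mathsf D\sigma$ is a multiple of $\sigma^*$. Moreover $\sigma^*\ne0$ for every $(\alpha,\beta)\neq(0,0)$, because $\mathsf D\sigma=0$ forces $\sigma$ to be geometric, hence periodic.

With $(\alpha,\beta)=(1,z)$, equation (A.2) implies that
$$
\mathsf Df_{ij}\ \text{ and }\ \sigma_{ij}^*\ \text{ are linearly dependent for every cell }(i,j). \tag{A.3}
$$
Condition (A.3) is the vanishing of $2\times2$ minors. These are polynomials over $\mathbb Q$ in the parameters $(A,B,L,\Xi_0)$ and the unknowns, homogeneous in $(\alpha,\beta)$ and in $(H,K)$.

Suppose that (A.3) has a solution with $(\alpha,\beta)\ne0$, $(H,K)\ne0$ and $K_{11}=0$ at our algebraically independent parameter. Then the elimination polynomials vanish identically, so such a solution exists at every parameter over every algebraically closed field of characteristic zero. It remains to exhibit one parameter at which there is none.

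**Step 2: a degenerate parameter.** Work over the algebraically closed field of complex Puiseux series in $\tau$. Let $v$ be the valuation, that is, the least exponent of $\tau$, with $v(0)=\infty$. Take
$$
A=\operatorname{diag}(a_k),\qquad B=\operatorname{diag}(b_l),\qquad L=0,\qquad(\Xi_0)_{kl}=\tau^{c_{kl}} .
$$
Here the $a_k,b_l\in\mathbb C$ are algebraically independent over $\mathbb Q$, and the $c_{kl}$ are distinct powers of $2$.

The numbers $w_{kl}=a_kb_l$ are distinct and transcendental. For each cell $(i,j)$, the $m+n-1$ numbers $w_{kl}$ with $k=i$ or $l=j$ are algebraically independent, since together with $b_j$ they generate all the $a_k$ and $b_l$.

Consider a solution of (A.3), scaled so that $\min\{v(\alpha),v(\beta)\}=0$. Let $(\bar\alpha,\bar\beta)\ne(0,0)$ be the constant terms of $\alpha$ and $\beta$, and put
$$\gamma_{kl}=(\alpha w_{kl}-\beta)\tau^{c_{kl}} .$$
The equation $\bar\alpha w_{kl}=\bar\beta$ holds for at most one pair $(k,l)$, which we call *exceptional*. For all other pairs, $v(\gamma_{kl})=c_{kl}$.

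Since $(Y_t)_{kl}=w_{kl}^t\tau^{c_{kl}}$, we have
$$
(\mathsf Df_{ij})(t)=\sum_{k\ne i}H_{ik}\gamma_{kj}\,w_{kj}^t+\sum_{l\ne j}K_{lj}\gamma_{il}\,w_{il}^t+(H_{ii}+K_{jj})\gamma_{ij}\,w_{ij}^t. \tag{A.4}
$$
Each cell thus has $m-1$ *row coefficients* $H_{ik}\gamma_{kj}$, $n-1$ *column coefficients* $K_{lj}\gamma_{il}$, and one *diagonal coefficient*. Call the cell *active* if one of them is nonzero. For an active cell, let $\mu_{ij}$ be their least valuation, and call a coefficient *leading* if its valuation is $\mu_{ij}$.

**Step 3: every active cell has at least $N-2$ leading coefficients.** Suppose that an active cell has $e$ leading coefficients, where $1\le e\le N-3$. Write $\sigma=\sigma_{ij}$. Divide (A.4) by $\tau^{\mu_{ij}}$ and take constant terms in the minors of (A.3). This gives
$$
\sum_{r=1}^e\kappa_rw_r^t=\kappa\,\bar\sigma^*(t),\qquad1\le t\le N-1. \tag{A.5}
$$
Here $\kappa\in\mathbb C$, all $\kappa_r\ne0$, the numbers $w_1,\dots,w_e$ are algebraically independent, and $\bar\sigma^*\ne0$ is formed with $(\bar\alpha,\bar\beta)$.

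Geometric sequences with at most $N-1$ distinct nonzero ratios are linearly independent on $\{1,\dots,N-1\}$. Hence $\kappa\ne0$. For the same reason $\sigma$ is not periodic, since otherwise $\bar\sigma^*$ would be geometric with ratio $\pm1$.

Write $\prod_{r=1}^e(y-w_r)=\sum_{k=0}^e\pi_ky^k$, and put
$$u(t)=\sum_{k=0}^e\pi_k\sigma(t+k),\qquad 1\le t\le N-e .$$
The filter with coefficients $\pi_k$ annihilates the left side of (A.5). Therefore $\bar\alpha u(t+1)=\bar\beta u(t)$ for $1\le t\le N-e-1$. As $(\bar\alpha,\bar\beta)\neq(0,0)$, it follows that
$$
u(t+1)^2-u(t)u(t+2)=0,\qquad1\le t\le N-e-2 .
$$
For each $t$, the left side is a quadratic form in $\pi_0,\dots,\pi_e$ with integer coefficients. Since $\pi_e=1$ and $\pi_0,\dots,\pi_{e-1}$ are algebraically independent, the form is zero. Its coefficient of $\pi_k^2$ is $1-\sigma(t+k)\sigma(t+k+2)$, and $t+k$ ranges over all of $\{1,\dots,N-2\}$. Thus $\sigma$ is periodic, a contradiction.

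**Step 4: counting the leading coefficients.** Fix a row $i$, and let $n_i$ be its number of active cells. We claim that its cells contain at most $(m+n-1)n_i/n$ leading row coefficients in total.

Suppose first that some cell $(i,j)$ is inactive. Then $H_{ik}\gamma_{kj}=0$ for all $k\ne i$. At most one $\gamma_{kj}$ vanishes, so at most one $H_{ik}$ with $k\neq i$ is nonzero. The total is then at most $n_i$, which is within the claimed bound.

Suppose next that $n_i=n$. Form a bipartite graph on the $m-1$ indices $k\ne i$ and the $n$ indices $j$, joining $k$ to $j$ when $H_{ik}\gamma_{kj}$ is leading in cell $(i,j)$. Every non-exceptional edge satisfies
$$c_{kj}=\mu_{ij}-v(H_{ik}).$$
Along a cycle of such edges, the alternating sum of the $c_{kj}$ would vanish. This is impossible for distinct powers of $2$. The non-exceptional edges therefore form a forest on $m+n-1$ vertices. Including the exceptional edge, there are at most $m+n-1$ edges, which proves the claim.

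The symmetric bound holds for the column coefficients, and each cell has one diagonal coefficient. If the total number $n_*$ of active cells is positive, Step 3 gives
$$
(N-2)\,n_*\le\Big(\frac{m+n-1}{n}+\frac{m+n-1}{m}+1\Big)n_*<\Big(\frac mn+\frac nm+3\Big)n_* .
$$
This contradicts the assumption on $N$. Hence no cell is active.

Since $m,n\ge2$ and at most one $\gamma_{kl}$ vanishes, $H$ and $K$ are diagonal. Moreover $H_{ii}+K_{jj}=0$ in all cells but at most one. The complete bipartite graph on $m$ and $n$ vertices stays connected when one edge is removed, so $(H,K)=(cI,-cI)$ for some $c$. Finally, $K_{11}=0$ gives $c=0$. ∎

### A.4 Proof of Proposition 2.3(b)

We use a standard fact about derivations (Lang, 2002, Chapter VIII, §5).

> If $u_1,\dots,u_k\in\mathbb C$ are algebraically independent over a subfield $\mathbb F$, then there is a derivation of $\mathbb C$ that vanishes on $\mathbb F$ and takes any prescribed complex values at $u_1,\dots,u_k$.

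Let $\Phi=B\otimes A$, $\Phi'=B'\otimes A'$ and $\mathbb F=\mathbb Q(\Xi_0,\dots,\Xi_N)$. We first show that the competing solution is itself generic.

Apply to (2.2) any derivation $\partial$ of $\mathbb C$ that vanishes on $\mathbb F$. This gives (2.5) with $(\dot A,\dot B,\dot L,G)=(\partial A,\partial B,\partial L,0)$. By part (a), $\partial\Phi=0$ and $\partial L=0$. The entries of $\Phi$ and $L$ are therefore algebraic over $\mathbb F$, and
$$
\operatorname{trdeg}\mathbb F=\operatorname{trdeg}\mathbb Q(\Phi,L,\Xi_0)=q+2d .
$$

On the other hand, $\mathbb F\subset\mathbb Q(\Phi',L',\Xi_0)$. The Kronecker products form an irreducible variety of dimension $q$ over $\mathbb Q$, so $\operatorname{trdeg}\mathbb Q(\Phi')\le q$. Comparing degrees shows that $\operatorname{trdeg}\mathbb Q(\Phi')=q$ and that the entries of $\Xi_0$ are algebraically independent over $\mathbb Q(\Phi',L')$.

Consequently, a polynomial over $\mathbb Q$ that vanishes at $\Phi'$ vanishes at every Kronecker product. Apply this to the discriminant of the characteristic polynomial and to $\det(\Phi'^2-I)$. We find that $\Phi'$ has $d$ distinct eigenvalues, none equal to $\pm1$.

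Let $\Phi'\eta=z\eta$ with $\eta\ne0$. Choose a derivation with
$$\partial\Phi'=0,\qquad \partial L'=0,\qquad \partial\xi_0=\eta .$$
The primed recursion gives $\partial\xi_t=z^t\eta$. Differentiating the true recursion then yields
$$
(\partial\Phi)\,\xi_{t-1}+(\partial\ell)\odot s_t=z^{t-1}(zI-\Phi)\eta,\qquad1\le t\le N .
$$
This is (2.5) with $\operatorname{vec}G=(zI-\Phi)\eta$. By part (a), $\Phi\eta=z\eta$. Thus $\Phi$ and $\Phi'$ agree on a basis. ∎

### A.5 Proof of Theorem 4.1

In this proof $C$ is also independent of $T$ and of the integer $M\ge2$.

Let $\theta+u$ denote $\theta$ with $B_{11}$ increased by $u$. Choose $h_0\in(0,1]$ such that $\Theta_0+[-h_0,h_0]\subset\Theta$. Put $\Theta_1=\Theta_0+[-h_0,0]$ and $h=h_0/\sqrt{\lambda T}$.

Fix $\theta\in\Theta_1$, and let $\theta_k=\theta+kh/M$ for $0\le k<M$. Since $\|A\|=1$, the corresponding matrices $\Phi_k$ are at mutual distance at least $h/M$. Let $U$ be uniform on $\{0,\dots,M-1\}$, and generate the data under $\theta_U$. The signs $s^-=(s_t)_{t\le1}$ are independent of $U$, so the mutual information satisfies
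$$
I(U;x_1,\dots,x_T)\le I(U;x_1\mid s^-)+\sum_{t=2}^TI(U;x_t\mid s^-,x_1,\dots,x_{t-1}). \tag{A.6}
$$

Consider the first term. Uniformly in the signs, $\|\xi_1(\theta_k)-\xi_1(\theta)\|\le Ch\le C\lambda^{-1/2}$. By (2.3), $\mathbb E\|x_1-\lambda\xi_1(\theta)\|^2\le C\lambda$. Compare the conditional law of $x_1$ with the mass function on $\mathbb Z^d$ proportional to $\exp(-\|x-\lambda\xi_1(\theta)\|^2/\lambda)$. Its normalizing sum is at most $C\lambda^{d/2}$, so the conditional entropy satisfies
$$\mathsf H(x_1\mid s^-)\le\tfrac d2\log\lambda+C .$$
By (2.4), $\mathsf H(x_1\mid s^-,U)\ge\frac d2\log\lambda-C$. Hence $I(U;x_1\mid s^-)\le C$.

Each later term in (A.6) is at most the expected Kullback–Leibler divergence of the transition law from $x_{t-1}$ under $\theta_U$ relative to that under $\theta$. Revealing all the variables in (2.1) can only increase this divergence. There are $d\sum_j|x_{t-1,j}|$ Bernoulli variables, each contributing at most $Ch^2$, and the innovations contribute nothing. By (2.3), the term is at most $Ch^2\lambda\le C/T$.

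Thus $I(U;x_1,\dots,x_T)\le C$. The balls of radius $h/(3M)$ around the $\Phi_k$ are disjoint, so Fano's inequality gives, for every estimator,
$$
\frac1M\sum_{k=0}^{M-1}P_{\theta_k}\Big(\|\hat\Phi-\Phi_k\|\le\frac h{3M}\Big)\le\frac{C}{\log M}.
$$
Integrate over $\theta\in\Theta_1$. Each translate $\Theta_1+kh/M$ contains $\Theta_0$, and translation preserves $d\theta$. Hence
$$\mathcal S_{\lambda,T}\Big(\frac{h_0}{3M\sqrt{\lambda T}}\Big)\le \frac{C}{\log M}.$$
Letting $M\to\infty$ proves the first assertion.

If the error were $o_P((\lambda T)^{-1/2})$ on a set of positive measure, take for $\Theta_0$ a compact subset of positive measure. By dominated convergence, the integral would tend to the measure of $\Theta_0$ for every $\epsilon>0$. This contradicts the first assertion. ∎

### A.6 Proof of Theorem 4.2

Condition (i) is equivalent to $dT<q+d$, and it holds for $T=2$. Additional data can only increase $\mathcal S_{\lambda,T}$, so we may assume $T\ge2$.

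For a fixed sign sequence $s$, let $F_s(\theta)=(\xi_1,\dots,\xi_T)$. This map is analytic, because its defining series converges uniformly on a complex neighborhood of each point. Its rank is at most $dT$ in case (i). In case (ii), all the $\xi_t$ coincide and its rank is at most $d$. In both cases the rank is less than $\dim\Theta$.

For an estimator $\hat\Phi$ and a number $r\ge1$, put
$$
\psi_s(\theta)=\lambda^{-dT/2}\,\#\big\{a\in\mathbb Z^{dT}:\ \|a-\lambda F_s(\theta)\|\le r\sqrt\lambda,\ \ \|\hat\Phi(a)-\Phi\|\le\delta\big\}.
$$
A ball of radius $r\sqrt\lambda$ contains at most $C_r\lambda^{dT/2}$ lattice points, so $\psi_s\le C_r$. By Chebyshev's inequality, (2.3) and (2.4),
$$
\int_{\Theta_0}P_\theta\big(\|\hat\Phi-\Phi\|\le\delta\big)\,d\theta\le\frac C{r^2}+C\,\mathbb E\int_{\Theta_0}\psi_s(\theta)\,d\theta. \tag{A.7}
$$

Fix $s$. By analyticity, $F_s$ has locally constant rank outside a closed null set. Around each remaining point, the constant rank theorem provides a coordinate box $(u,w)$, with $w$ scalar, on which $F_s$ depends only on $u$.

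On this box $\partial\Phi/\partial w\ne0$. Otherwise the identity $\xi_2=\Phi\xi_1+\ell\odot s_2$ would give $\partial\ell/\partial w=0$ as well, whereas $\theta\mapsto(\Phi,\ell)$ is an immersion. Shrink the box so that $d\theta$ has a bounded density and the $w$-derivative of one entry of $\Phi$ is bounded away from zero.

For fixed $u$, the lattice points with $\|a-\lambda F_s\|\le r\sqrt\lambda$ do not depend on $w$. For each of them, the set of $w$ with $\|\hat\Phi(a)-\Phi\|\le\delta$ has length $O(\delta)$. The integral of $\psi_s$ over the box is therefore $O(\delta)$, uniformly in $\lambda$ and $\hat\Phi$.

Finitely many such boxes cover $\Theta_0$ up to a set of arbitrarily small measure. Hence $\int_{\Theta_0}\psi_s\,d\theta\to0$ along every sequence of triples $(\lambda,\hat\Phi,\delta)$ with $\delta\to0$. Apply dominated convergence over $s$ in (A.7), and then let $r\to\infty$. The statement about null sets follows as in Section A.5. ∎

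### A.7 Proof of Theorem 4.3

The map $(\theta,c)\mapsto(cA,B/c,L)$ is a diffeomorphism from $\Theta\times(0,\infty)$ onto an open subset of Euclidean space. By Fubini's theorem, for almost every $\theta$ there is a $c>0$ for which the entries of $(cA,B/c,L)$ are algebraically independent over $\mathbb Q$. Fix such a $\theta$ and $c$. In particular, $\Phi$ is invertible.

The field $\mathbb Q(cA,B/c,L)$ is countable. By Proposition 2.2, the entries of $\Xi_1$ are almost surely algebraically independent over it. Proposition 2.3 therefore applies almost surely, with initial matrix $\Xi_1$, signs $S_2,\dots,S_T$ and $N=T-1$.

Write $\xi=(\xi_1,\dots,\xi_T)$ and $\vartheta=(\Phi,\ell)$. Define
$$
\kappa=\inf_{\vartheta'\ne\vartheta}\frac{Q(\xi;\vartheta')}{\|\vartheta'-\vartheta\|},
$$
where $\vartheta'=(\Phi',\ell')$ ranges over the feasible set of Section 3.2. We claim that $\kappa>0$ almost surely.

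For $\vartheta'$ near $\vartheta$, the residual $\xi_t-\Phi'\xi_{t-1}$ has the signs $s_t$, so
$$
Q(\xi;\vartheta')^2=\sum_{t=2}^T\big\|(\Phi'-\Phi)\xi_{t-1}+(\ell'-\ell)\odot s_t\big\|^2 .
$$
By Proposition 2.3(a) with $G=0$, this quadratic form in $\vartheta'-\vartheta$ is positive definite on $\mathcal T\times\mathbb R^d$. The distance from $\Phi'-\Phi$ to $\mathcal T$ is $o(\|\Phi'-\Phi\|)$. Hence the ratio is bounded away from zero near $\vartheta$.

The ratio is also bounded away from zero for large $\|\ell'\|$, because $Q(\xi;\vartheta')\ge\|\ell'\|-C$. On the remaining compact set, $Q$ is continuous and has no zero. Indeed, a zero gives $\xi_t=\Phi'\xi_{t-1}+\ell'\odot s'_t$ for some signs $s'_t$. Proposition 2.3(b) then yields $\Phi'=\Phi$, and hence $\ell'=\ell$. This proves the claim.

Let $y=(x_1,\dots,x_T)/\lambda$. By homogeneity, $\hat\vartheta=(\hat\Phi_{FLS},\hat\nu_{FLS}/\lambda)$ minimizes $Q(y;\cdot)$. Uniformly on the feasible set, $|Q(y;\cdot)-Q(\xi;\cdot)|\le C\|y-\xi\|$. Since $Q(\xi;\vartheta)=0$,
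$$
\kappa\,\|\hat\vartheta-\vartheta\|\le Q(\xi;\hat\vartheta)\le Q(y;\vartheta)+C\|y-\xi\|\le2C\|y-\xi\| .
$$
The law of $\kappa$ does not depend on $\lambda$, and $\|y-\xi\|=O_P(\lambda^{-1/2})$ by (2.3). ∎

### A.8 Proof of Theorem 4.4

Put $y_t=x_t/\lambda$. For every polynomial $f$,
$$
\frac1{T-1}\sum_{t=2}^Tf(y_t,y_{t-1},|y_{t-1}|)\xrightarrow{P}\mathbb Ef(\xi_1,\xi_0,|\xi_0|). \tag{A.8}
$$
Indeed, by (2.3), replacing $y$ with $\xi$ changes the average by $O(\lambda^{-1/2})$ in $L^1$, and the ergodic theorem applies to the skeleton.

**Part (i).** We have $y_t=\Phi y_{t-1}+\ell\odot\mathbb Es_t+u_t$, where
$$u_t=u_t^0+\varepsilon_t/\lambda,\qquad u_t^0=\ell\odot(s_t-\mathbb Es_t).$$
Both $u_t(y_{t-1}^\top,1)$ and $u_t^0(\xi_{t-1}^\top,1)$ are martingale differences, and they differ by $O(\lambda^{-1/2})$ in $L^2$. Their sums, divided by $\sqrt T$, therefore differ by $o_P(1)$.

The second sequence is bounded, stationary and ergodic. The vector $u_t^0$ has covariance $\Sigma$ and is independent of $\xi_{t-1}$. The martingale central limit theorem, with (A.8) for the Gram matrix, gives
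$$
\sqrt T\operatorname{vec}(\hat\Phi_{LS}-\Phi)\xrightarrow d\mathcal N(0,\Gamma^{-1}\otimes\Sigma).
$$
The nearest-point map onto $\mathcal K$ is differentiable at $\Phi$, with derivative the orthogonal projection onto $\mathcal T$. Since $A$ and $B$ have positive entries, the truncation is inactive with probability tending to one. The delta method gives the stated limit. Its covariance has rank $q$ because $\Sigma$ and $\Gamma$ are positive definite.

**Part (ii).** Fix $i$. At the true parameter, $R_t$ is the sum of the innovation and the centered thinning noise, and these are independent given $\mathcal F_{t-1}$. The first three moments of the innovation are
$$(2p_i-1)\nu_i,\qquad \nu_i^2+\nu_i,\qquad (2p_i-1)\nu_i(\nu_i^2+3\nu_i+1).$$
The first three conditional moments of the thinning noise are $0$, $V_t$ and $W_t$. It follows that
$$\mathbb E(g_t\mid\mathcal F_{t-1})=\mathbb E(h_t\mid\mathcal F_{t-1})=0 .$$

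Write $\nu=\lambda l$, and consider
$$
\Psi(\varphi,l)=\frac1{T-1}\sum_{t=2}^T\big(\lambda^{-4}h_t\,x_{t-1},\ \lambda^{-2}g_t\big).
$$
Let $\zeta$ be the true value of $(\varphi,l)$. At $\zeta$ we have $R_t=\nu_is_{t,i}+\varepsilon_{t,i}$. By (2.3), in every $L^k$,
$$R_t^2-\nu_i^2=O(\lambda^{3/2}),\qquad g_t=O(\lambda^{3/2}),\qquad h_t=O(\lambda^{5/2}).$$
The summands of $\Psi(\zeta)$ are thus martingale differences with $L^2$ norm $O(\lambda^{-1/2})$. Therefore
$$
\Psi(\zeta)=O_P\big((\lambda T)^{-1/2}\big). \tag{A.9}
$$

The map $\Psi$ is a polynomial of bounded degree in $(\varphi,l)$. By (A.8), its coefficients converge in probability to those of
$$
\Psi_\infty(\varphi,l)=\mathbb E\big(r(r^2-l^2)\,\xi_0,\ r^2-l^2\big),\qquad r=\xi_{1,i}-\varphi^\top\xi_0 .
$$
At $\zeta$ we have $r=\ell_is_{1,i}$, and the Jacobian of $\Psi_\infty$ equals
$$
J=-\operatorname{diag}(2\ell_i^2I_d,\ 2\ell_i)\ \mathbb E(ww^\top),\qquad w=(\xi_0^\top,s_{1,i})^\top .
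$$
It is invertible, because $\operatorname{Cov}(w)=\operatorname{diag}(\Gamma,\,4p_i(1-p_i))$ is positive definite.

There is consequently a fixed closed ball around $\zeta$ on which $\zeta'\mapsto\zeta'-J^{-1}\Psi(\zeta')$ has Lipschitz constant at most $1/2$, with probability tending to one. By (A.9), this map also sends the ball into itself with probability tending to one. Then $\Psi$ has exactly one zero $\tilde\zeta$ in the ball, and
$$
\|\tilde\zeta-\zeta\|\le2\|J^{-1}\Psi(\zeta)\|=O_P\big((\lambda T)^{-1/2}\big).
$$
By the proof of part (i) and (A.8), the pilot $(\hat\varphi,\hat\nu/\lambda)$ converges to $\zeta$ in probability. The solution selected in Section 3.3 therefore corresponds to $\tilde\zeta$ with probability tending to one.

Applying this to each row gives $\|\tilde\Phi-\Phi\|=O_P((\lambda T)^{-1/2})$. Finally, $\Phi\in\mathcal K$ implies $\|\hat\Phi_{CUB}-\Phi\|\le2\|\tilde\Phi-\Phi\|$. ∎
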